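# Bandits with Arriving Arms under Limited Feedback: Interim Analyses, Delayed Outcomes, and Tight Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how often the data must be examined in a stochastic bandit whose arms arrive over time, when regret is measured against the best arm currently available. For a fixed set of arms, order $\log\log T$ interim analyses give near-minimax regret. With at most $K$ arriving arms and horizon $T\ge K\log K$, we show that
$$\Theta\Big(\min\{K,\sqrt{T/K}\}\,\log\log(T/K)\Big)$$
analyses are necessary and sufficient for regret $O(\sqrt{KT})$. This number is not monotone in $K$, and it peaks at order $T^{1/3}\log\log T$. We find the corresponding number for larger regret targets, and the minimax regret for every outcome lag $d$, both up to absolute constants. The familiar additive $O(d)$ price of a lag fails: once $K$ reaches $T^{1/3}$, the price can be of order $d\log\log T$. One screening procedure attains all the upper bounds, with no assumption on arrival times or gaps.

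## 1 Introduction

Most bandit policies inspect each outcome before making the next decision. Experiments are rarely run in this way. A clinical trial is examined at a limited number of interim analyses, and its outcomes may take months to mature. When the treatments are fixed in advance, these restrictions are known to be cheap. A trial that keeps adding treatments, however, must also decide how soon and how often to evaluate each addition.

We examine this issue in the **multi-armed bandit problem with arriving arms** (MAB-AA) of Zheng, Xu and Yang (2026). Their procedure, UCB-AA, buffers new arms and screens them in a logarithmic number of rounds. It has regret $O(\sqrt{KT\log K})$ under two assumptions that limit how the best available mean moves. One of these controls the *delay regret*, the loss incurred while a better arm sits in the buffer. This leads to our question: if the benchmark may move freely, how many looks at the data are needed to keep up with it?

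MAB-AA is related to sleeping bandits (Kleinberg et al., 2010) and ballooning bandits (Ghalme et al., 2021), which were studied with immediate feedback. It can also be written as a $K$-dimensional linear bandit with adversarial contexts. In that larger model, regret $\tilde O(\sqrt{KT})$ is obtained with $O(\sqrt{KT})$ prescheduled batches (Han et al., 2020), or with $O(K\log K\log T)$ policy switches (Ruan et al., 2021). Our count is of smaller order than both, and our regret bound has no logarithmic factor. The lower bounds of those papers do not apply to nested sets of unstructured arms.

The closest results concern a fixed set of arms. There, order $\log\log T$ batches are necessary and sufficient for near-minimax regret (Cesa-Bianchi et al., 2013; Perchet et al., 2016; Gao et al., 2019). An outcome lag enters the regret additively (Joulani et al., 2013; Lancewicki et al., 2021). In particular, the bounds of Schlisselberg et al. (2026) give $O(\sqrt{KT\log T}+d)$.

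Methodologically, we build on several earlier ideas. Buffering, the screening of newcomers against incumbents, and the ladder of near-tied arrivals come from Zheng et al. (2026). Doubly exponential sample sizes are standard in batched bandits. Within a group of arms we eliminate against a selected champion, as in Karnin et al. (2013), and we select it by a variant of the aggressive elimination of Agarwal et al. (2017). Estimation errors are paid for in expectation, as in MOSS (Audibert and Bubeck, 2009). The first-crossing events in our lower bound adapt those of Gao et al. (2019). The new ingredients are a rule for interleaving groups of different ages, and a prior under which the cost of screening must be paid again at a constant fraction of the ladder's steps.

We make three contributions. First, we propose **Batched Screening for Arriving Arms (BS-AA)** and bound its regret on every instance. Second, we determine the number of interim analyses needed for a given regret. Third, we determine the minimax regret for every outcome lag and identify a transition at $K=T^{1/3}$.

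Section 2 sets up the problem. Section 3 describes BS-AA and its guarantees. Section 4 gives matching lower bounds, and Section 5 concludes. All proofs are in the Supplementary Material at the end of the paper.

## 2 Arriving Arms under Limited Feedback

### 2.1 Problem Formulation

Fix integers $K\ge2$ and $T\ge K\log K$, both known to the learner, and put $H=T/K$. An instance has at most $K$ arms. Arm $i$ has an arrival time and a reward law on $[0,1]$ with mean $r_i$. These are fixed in advance and unknown, and all rewards are independent. At least one arm is present at time 1, and arms never leave.

At time $t$ the learner sees the set $\mathcal A_t$ of arms that have arrived and pulls $I_t\in\mathcal A_t$. Its dynamic regret is
$$R_T=\sum_{t=1}^T\big(r^*(t)-r_{I_t}\big),\qquad r^*(t)=\max_{i\in\mathcal A_t}r_i .$$

**Definition 1 (Interim analyses).** A *batched policy* divides time into consecutive batches. Closing a batch triggers an analysis that reveals its rewards. At time $t$, the policy sees $\mathcal A_t$, decides whether to close the current batch, and then chooses $I_t$. Each decision depends only on a random seed, the arrivals so far, and the rewards of closed batches. Let $M^*(R)$ be the infimum of the worst-case expected number of batches, over batched policies with $\mathbb ER_T\le R$ on every instance.

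Thus analyses may be timed by past data or triggered by arrivals, and a new arm may be pulled in the middle of a batch.

**Definition 2 (Delayed outcomes).** For an integer $1\le d\le T$, a policy has *lag $d$* if $I_t$ depends only on a random seed, the arrivals so far, and the rewards from times at most $t-d$. Let $\mathcal R^*(d)$ be the minimax expected regret over such policies.

The case $d=1$ is the usual model. Both quantities will be expressed through the nonincreasing function
$$\Psi(x)=\log\left(2+\frac{\log H}{\log(2+x)}\right),\qquad x\ge0 .$$
For large $H$, it is of order $\log\log H$ when $x$ is at most polylogarithmic in $H$, and of constant order when $x$ is a fixed positive power of $H$. Unless stated otherwise, $c$, $C$ and the constants in $\lesssim,\gtrsim,\asymp$ are positive and absolute.

### 2.2 Main Statistical Challenges

Zheng et al. (2026) single out two difficulties. Informally, each supplies one factor of $M^*(R)$.

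**Arrival Information Discrepancy (AID).** A newcomer may be far worse than the incumbents, so its sample size can only be raised gradually. Reaching accuracy $R/T$ takes about $\Psi(R^2/(KT))$ successive analyses.

**Drifting Benchmark (DB).** The benchmark can rise by $R/T$ about $\min\{K,T/R\}$ times. One might hope to overlap the screening of successive improvements, so that the two costs add. We show that they multiply.

## 3 Batched Screening for Arriving Arms (BS-AA) Algorithm

### 3.1 Algorithm Description

BS-AA admits arms in groups, called *cohorts*. Each cohort is screened through levels of increasing accuracy. Its screening is suspended whenever it appears uncompetitive, and may resume later.

The input is a target $R$ with $2^{32}\sqrt{KT}\le R\le T$; we do not optimize constants. Put
$$\rho=\frac R{\sqrt{KT}},\qquad \varepsilon=\frac RT,\qquad Q=\min\{K,T/R\},\qquad B=\lceil T/Q\rceil .$$
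Let $J$ be the smallest positive integer with $\rho^{(3/2)^J}\ge\sqrt H$. For $0\le j\le J$, define
$$a_j=\rho^{(3/2)^{J-j}/8},\qquad w_j=\frac{a_j^8}{\sqrt H},\qquad n_j=\frac{a_j^3}{w_j^2}.$$
Then $w_0\ge1\ge w_1$ and $w_J=\varepsilon$. For $1\le j\le J$,
$$a_j\ge16,\qquad a_{j-1}=a_j^{3/2}\ge4a_j,\qquad n_j\ge1,\qquad w_{j-1}n_j=\sqrt H/a_j. \tag{1}$$

> **Algorithm 1 (BS-AA).** For $t=1,\dots,T$:
>
> 1. Put new arrivals in a buffer. If $t-1$ is a multiple of $\lceil R\rceil$ and the buffer is nonempty, move its contents into a new cohort.
> 2. Use the available outcomes to update the cohorts (Stage I) and the scores (Stage II).
> 3. If some cohort is eligible, choose an eligible cohort of lowest level and make the next pull of its current test.
> 4. Otherwise, make an exploitation pull through an entry of highest score.

All ties are broken by a fixed rule. There are at most $2Q$ cohorts, and their membership is determined by the instance.

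#### 3.1.1 Stage I: Screening within a cohort

Consider a cohort $S_0$ of $k$ arms, and put $Y_0=1$. For level $j=1,\dots,J$, define
$$b_0=1,\qquad b_{u+1}=\min\big\{k^{1/3},\exp(a_j\sqrt{b_u})\big\},\qquad k_u=\lceil k/b_u^3\rceil .$$
Let $q=q_j$ be the first index with $b_q=k^{1/3}$.

Level $j$ consists of *tests* $u=0,\dots,q$ and starts from $A_0=S_{j-1}$. Test $u$ pulls each $i\in A_u$ exactly $\lceil n_jb_u\rceil$ times and records the mean $\hat r_{i,u}$ of these pulls. For $u<q$, the set $A_{u+1}$ contains the $\min\{|A_u|,k_{u+1}\}$ arms of $A_u$ with the largest $\hat r_{i,u}$.

The set $A_q$ contains a single arm, the level-$j$ *champion*. Let $Y_j$ be its sample mean in test $q$, and set
$$S_j=\{i\in S_{j-1}:\hat r_{i,0}\ge Y_j-2w_j\}\cup A_q .$$

For cohort $g$, we write $Y_{g,j}$ for $Y_j$, $r_{g,j}$ for the true mean of the level-$j$ champion, and $\mu_g$ for the largest mean in the cohort.

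#### 3.1.2 Stage II: Allocation across cohorts

The *level of a cohort* is the number of levels for which all outcomes are available. A cohort is *waiting* if all pulls of its current test have been made but some outcome is not yet available. Each test causes fewer than $d$ steps of waiting.

When cohort $g$ reaches level $j\ge1$, we create an *entry* $(g,j)$ with *score* $Y_{g,j}-w_j$. An exploitation pull through this entry pulls the level-$j$ champion. Let $\bar X_{g,j,l}$ be the mean of its first $lB$ exploitation pulls, for $l\ge1$. When this mean becomes available, the score is replaced by the minimum of itself and $\bar X_{g,j,l}$. A default entry, attached to an arm present at time 1, always has score 0.

Let $\Lambda_t\ge0$ be the highest score at time $t$. A cohort $g$ at level $\ell<J$ is *eligible* if it is not waiting and
$$Y_{g,\ell}+w_\ell\ge\Lambda_t .$$

### 3.2 Regret Decomposition

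Let $j_t$ be the level of the cohort served at time $t$, with $j_t=J$ for an exploitation pull. The quantity $v_t=\Lambda_t+2w_{j_t}$ serves as the procedure's working benchmark. We write
$$R_T=R^{\rm scr}+R^{\rm del},\qquad R^{\rm scr}=\sum_{t=1}^T(v_t-r_{I_t}),\qquad R^{\rm del}=\sum_{t=1}^T(r^*(t)-v_t).$$
The *screening regret* $R^{\rm scr}$ compares each pull with the working benchmark. The *delay regret* $R^{\rm del}$ measures how far that benchmark trails the true one. It includes the effects of both buffering and waiting.

### 3.3 Upper Bound for the Screening Regret

**Proposition 1 (Screening regret).** *If $d\le R$, then $\mathbb ER^{\rm scr}\lesssim R$ on every instance.*

Each arm is charged order $\sqrt H$ for all of its tests. An overrated champion is corrected by its own exploitation pulls, so no union bound over arms is needed.

### 3.4 Control of the Delay Regret

Define
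$$J_0=\min\big\{j\ge1:w_j\le\max\{\varepsilon,1/K\}\big\}\le J .$$

**Proposition 2 (Delay regret).** *On every instance, $\mathbb ER^{\rm del}\lesssim R+dJ_0$.*

An improvement spends $O(R+dJ_0)$ steps in the buffer or waiting at levels below $J_0$, and all improvements together amount to at most one. Waiting at finer levels is cheap because there are only $K$ arms.

### 3.5 General Regret Bound

**Theorem 1 (General regret bound).** *Let $2^{32}\sqrt{KT}\le R\le T$ and $1\le d\le R$. On every instance, BS-AA with lag $d$ satisfies*
$$\mathbb ER_T\lesssim R+d\,\Psi\Big(\frac{R^2}{KT}+\frac T{K^3}\Big).$$
*For $d=1$, its expected regret is $O(R)$, and it is a batched policy that always uses at most*
$$C\min\{K,T/R\}\,\Psi\Big(\frac{R^2}{KT}\Big)$$
*batches.*

## 4 Matching Lower Bounds

### 4.1 Near-tied Arrivals among Distractors

Zheng et al. (2026) treat inferior arrivals and near-tied improvements as separate regimes. We combine them by hiding each improvement among distractors of many scales. In this section and its proofs, $Q$ and $J$ are parameters of the construction.

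Take positive integers $Q\le K/2$, $L\le T/Q$ and $J$, and a number $0<\delta\le1/(4Q)$. Put
$$k=\lfloor K/Q\rfloor-1\in\Big[\frac K{3Q},\frac KQ\Big],\qquad y=\frac{L\delta^2}k .$$
Suppose that
$$y\ge4,\qquad y^{3^{J-1}}\le \frac y{4\delta}. \tag{2}$$
The second condition always holds for $J=1$. For $1\le s\le J$, let
$$\Delta_s=\delta\,y^{3^{J-s}-1},\qquad p_s=2^{-(J-s)-2}.$$
Then $\delta=\Delta_J\le\dots\le\Delta_1\le1/4$ and $\sum_sp_s<1/2$.

For $m=1,\dots,Q$, *block* $m$ consists of the times $(m-1)L+1,\dots,mL$. At its start, $k+1$ Bernoulli arms arrive. One is an *anchor* with mean $\theta_m=\frac12+(m-1)\delta$. The other $k$ are *candidates*, whose types are drawn independently:

- type $*$, with mean $\theta_m+\delta$, has probability $1/(2k)$;
- type $s\in\{1,\dots,J\}$, with mean $\theta_m-\Delta_s$, has probability $p_s$;
- with the remaining probability, the mean is $\theta_m$.

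This defines a prior on instances with at most $K$ arms and means in $[1/4,3/4]$. All these instances have the same arrival schedule.

**Proposition 3 (Repeated screening).** *Let $c_0=(112e^{11})^{-2}$ and assume (2). Suppose a batched policy has expected regret at most $c_0QL\delta$ under this prior. Then the expected number of blocks that meet more than $J$ batches is at least $Q/8$.*

The independence of the types is essential. It prevents the learner from inferring a safe sample size for one candidate from earlier blocks or from other candidates.

### 4.2 Limited Interim Analyses

**Theorem 2 (Number of interim analyses).** *There are absolute constants $c,C$ such that, for $C\sqrt{KT}\le R\le cT$,*
$$M^*(R)\asymp\min\Big\{K,\frac TR\Big\}\,\Psi\Big(\frac{R^2}{KT}\Big).$$
*The lower bound holds even if the arrival schedule is announced in advance.*

Substituting $R=C\sqrt{KT}$ gives the following.

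**Corollary 1 (Analyses at the minimax rate).** *If $T/K$ exceeds a sufficiently large constant, then*
$$M^*(C\sqrt{KT})\asymp\min\{K,\sqrt{T/K}\}\,\log\log(T/K).$$
*The maximum over $K$ has order $T^{1/3}\log\log T$, and this order is attained at $K\asymp T^{1/3}$.*

For $K\le T^{1/3}$, each arrival costs as many analyses, up to a constant, as an entire fixed-arm experiment. For larger $K$, the benchmark has too little room to rise appreciably at every arrival, and analyses can be shared.

**Remark 1.** The proof also shows that a policy with at most $M\le cK$ batches has worst-case regret $\gtrsim T/M$. Round $m$ of UCB-AA has at most $m+1$ elimination steps, and completing it requires a sample of size at least $4^m$. Its first $T$ pulls therefore involve $O(\log^2T)$ analyses. Run for $T$ pulls with $K\ge C\log^2T$, it has worst-case regret $\gtrsim T/\log^2T$. Some restriction on the instance is thus unavoidable in its square-root guarantee.

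### 4.3 Delayed Outcomes

**Theorem 3 (Minimax regret under a lag).** *For every $1\le d\le T$,*
$$\mathcal R^*(d)\asymp\sqrt{KT}+d\,\Psi\Big(\frac{d^2}{KT}+\frac T{K^3}\Big).$$
*The same rate is minimax among batched policies that hold an analysis every $d$ steps. The lower bounds hold even if the arrival schedule is announced in advance.*

**Corollary 2 (A transition at $T^{1/3}$).** *Fix $0<\alpha<1$ and $\beta\ge0$. Let $K=\lceil T^\alpha\rceil$ and $d=\lceil\sqrt{KT}(\log T)^\beta\rceil$. As $T\to\infty$, with constants depending on $\alpha$ and $\beta$,*
$$\mathcal R^*(d)\asymp\begin{cases}d,&\alpha<1/3,\\ d\log\log T,&\alpha\ge1/3.\end{cases}$$

Indeed, the argument of $\Psi$ is polynomial in $T$ in the first case and at most polylogarithmic in the second. Consequently no bound of the form $\sqrt{KT}\,\mathrm{polylog}(T)+O(d)$ holds for arriving arms, although one holds for fixed arms.

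## 5 Discussion

We determined the cost of limited feedback in MAB-AA up to absolute constants. The two difficulties of the model interact multiplicatively. AID forces a sequence of analyses for each newcomer, and DB prevents successive sequences from being overlapped at low cost. When each analysis takes time, the length of the sequence appears in the regret itself.

Several questions remain. The condition $T\ge K\log K$ is needed only to count the tests within a level, and we have not determined the rates for $K<T<K\log K$. Our procedure uses $K$ and $T$, and it treats arrivals as exogenous. Its constants were chosen to simplify the proofs and would need tuning for practical use.

## Supplementary Material

We use two standard facts. The first is Hoeffding's inequality. If $\eta$ is the error of a mean of $n$ independent $[0,1]$ variables, each of its tails at $x$ is at most $e^{-2nx^2}$. Integrating gives
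$$\mathbb Ee^{n\eta^2}\le3,\qquad \|\eta\|_{27}\le Cn^{-1/2}. \tag{3}$$
The second is the classical lower bound (Auer et al., 2002). For $T\ge K\ge2$, every policy has expected regret at least $c\sqrt{KT}$ on some Bernoulli instance with all $K$ arms present at time 1.

### S.1 Screening a single cohort

Generate the rewards in advance. For each arm, level and test, draw an independent sample of the prescribed size. For each arm and level, draw an independent infinite sequence for exploitation, and draw one more for the default entry. BS-AA reads each value at most once, so the law of its run is unchanged.

On this probability space, Stage I can be run to completion for every cohort, and all the $Y_{g,j}$ and $\bar X_{g,j,l}$ are defined. The actual policy executes an initial segment of each cohort's test pulls.

**Lemma S1.** *Let $g$ be a cohort of size $k$.*

*(a) There are random variables $\xi_{g,j}\ge0$ with $\|\xi_{g,j}\|_3\le C/(a_j\sqrt H)$ such that, for $\xi_g=\sum_{j=1}^J\xi_{g,j}$, all $1\le j\le J$ and all $l\ge1$,*
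$$\min\{Y_{g,j},\bar X_{g,j,l}\}\ge\mu_g-w_j-\xi_g,\qquad Y_{g,j}-w_j\le r_{g,j}+\xi_{g,j}.$$
*In particular, $\|\xi_g\|_3\le C/\sqrt H\le C\varepsilon$.*

*(b) Charge $(Y_{g,j-1}+3w_{j-1}-r_i)_+$ for each pull of arm $i$ in a test of level $j$. The expected total charge over all levels is at most $Ck\sqrt H$.*

*(c) Each level has at most $k$ tests. For each $1\le j'\le J$, levels $1,\dots,j'$ together have at most $7j'$ tests.*

**Proof.** We omit the subscript $g$. Since $\exp(a_j\sqrt b)\ge2b$, we have $b_u\ge2^u$ for $u<q$. Hence $b_u\ge2^{u-1}$ for all $u\le q$, and
$$\sum_{u=0}^qb_u^{-1/4}\le C. \tag{4}$$

*(a)* Fix a level $j$. Put $N_u=\lceil n_jb_u\rceil$ and $\eta_{i,u}=\hat r_{i,u}-r_i$, which is defined for every $i\in S_0$. Let $i_u$ be an arm of largest mean in $A_u$. Define
$$Z_u=\log\Big(\frac1k\sum_{i\in S_0}e^{N_u\eta_{i,u}^2}\Big)\ge0,\qquad \phi_u=|\eta_{i_u,u}|+\sqrt{\frac{Z_u+3a_j\sqrt{b_u}}{N_u}} .$$

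We claim that $r_{i_u}-r_{i_{u+1}}\le\phi_u$ for $u<q$. This is clear if $i_u\in A_{u+1}$. Otherwise $|A_{u+1}|=k_{u+1}\ge k/b_{u+1}^3$. By averaging, some $i\in A_{u+1}$ satisfies
$$N_u\eta_{i,u}^2\le Z_u+3\log b_{u+1}\le Z_u+3a_j\sqrt{b_u}.$$
Since $\hat r_{i,u}\ge\hat r_{i_u,u}$, we obtain
$$r_{i_u}-r_{i_{u+1}}\le r_{i_u}-r_i\le|\eta_{i_u,u}|+|\eta_{i,u}|\le\phi_u .$$

The arm $i_u$ is determined by earlier tests, and $\mathbb Ee^{Z_u}\le3$. Thus (3) gives
$$\|\phi_u\|_{27}\le C\sqrt{a_j/n_j}\;b_u^{-1/4}=C(w_j/a_j)\,b_u^{-1/4}.$$
Let $\zeta=\sup_{l\ge1}|\bar X_{j,l}-r_{i_q}|$. Conditioning on the test samples, we get $\mathbb E\zeta^{27}\le C\sum_l(lB)^{-27/2}$. As $B\ge H$, this implies $\|\zeta\|_{27}\le C/\sqrt H\le Cw_j/a_j$. By (4),
$$\Phi_j:=\zeta+\sum_{u=0}^q\phi_u\qquad\text{satisfies}\qquad\|\Phi_j\|_{27}\le Cw_j/a_j. \tag{5}$$

Set $\xi_j=\Phi_j\mathbb 1\{\Phi_j>w_j\}$. Then $\Phi_j\le w_j+\xi_j$, and
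$$\mathbb E\xi_j^3\le w_j^{-24}\,\mathbb E\Phi_j^{27}\le Cw_j^3a_j^{-27}=C(a_j\sqrt H)^{-3}.$$

Let $\mu^{(j)}$ be the largest mean in $S_j$, so that $\mu^{(j-1)}=r_{i_0}$. By the claim,
$$\min\{r_{i_q},\,Y_j,\,\bar X_{j,l},\,\hat r_{i_0,0}\}\ge\mu^{(j-1)}-\Phi_j,\qquad Y_j\le r_{i_q}+\Phi_j\le\mu^{(j-1)}+\Phi_j. \tag{6}$$
If $\Phi_j\le w_j$, then $\hat r_{i_0,0}\ge Y_j-2w_j$, so $i_0\in S_j$. In every case $i_q\in S_j$. Hence $\mu^{(j)}\ge\mu^{(j-1)}-\xi_j$, and by induction
$$\mu^{(j-1)}\ge\mu-\xi_1-\dots-\xi_{j-1}.$$
Together with (6) and $\Phi_j\le w_j+\xi_j$, this proves both inequalities in (a). The bound on $\|\xi\|_3$ follows because $\sum_j1/a_j\le C$ by (1).

*(b)* Let $j\ge2$, and let $\eta_i'$ be the error of arm $i$ in test 0 of level $j-1$. An arm $i\in S_{j-1}$ either passed the threshold defining $S_{j-1}$ or is the level-$(j-1)$ champion. In both cases its charge per pull is at most $5w_{j-1}+\Phi_{j-1}+|\eta_i'|$.

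By the Cauchy–Schwarz inequality, one pull of every arm of $A_u$ is charged at most
$$k_u(5w_{j-1}+\Phi_{j-1})+\Big(k_u\sum_{i\in S_0}\eta_i'^2\Big)^{1/2}.$$
We have $\mathbb E\eta_i'^2\le1/n_{j-1}\le w_{j-1}^2$ and $k_u\le2k/b_u^3$. With (5), the expectation of the last display is at most $Ckw_{j-1}b_u^{-3/2}$. The same bound holds for $j=1$, where each charge is at most $4w_0$.

Multiply by $N_u\le2n_jb_u$ and sum over $u$ using (4). Level $j$ is charged at most $Ckw_{j-1}n_j=Ck\sqrt H/a_j$ in expectation. Summing over $j$ proves (b).

*(c)* If $q\ge1$, then $k>b_{q-1}^3\ge8^{q-1}\ge q$. Thus $q+1\le k$, which also holds when $q=0$.

For the second assertion, consider the uncapped sequence $\beta_0=1$, $\beta_{u+1}=\exp(a_j\sqrt{\beta_u})$. Put $\lambda_u=\log\log\log\beta_u$ for $u\ge1$. Then $\lambda_1=\log\log a_j\ge1$, and inductively
$$\lambda_{u+1}\ge e^{\lambda_u}-\log2\ge2\lambda_u .$$
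Once $\lambda_u\ge\log\log H$, we have $\beta_u\ge e^H\ge K\ge k^{1/3}$. Since $a_j\le H$, it follows that
$$q_j+1\le3+\log_2\frac{\log\log H}{\log\log a_j}.$$

Write $\lambda=\log\log a_{j'}\ge1$ and $\gamma=\log(3/2)$. Because $H\le a_0^{16}$, for $1\le j\le j'$ we have
$$\frac{\log\log H}{\log\log a_j}\le\frac{3+\lambda+\gamma j'}{\lambda+\gamma(j'-j)}\le4+\frac{j'}{j'-j+1}\le\frac{5j'}{j'-j+1}.$$
Using $(j')^{j'}/j'!\le e^{j'}$, we conclude that
$$\sum_{j=1}^{j'}(q_j+1)\le j'(3+\log_25+\log_2e)\le7j'. \qquad\blacksquare$$

### S.2 Proof of Proposition 1

Suppose that time $t$ is used for a level-$j$ test of cohort $g$. The cohort is then eligible at level $j-1$, so $v_t\le Y_{g,j-1}+3w_{j-1}$. By Lemma S1(b), all test pulls together contribute at most $CK\sqrt H=C\sqrt{KT}$ to $\mathbb ER^{\rm scr}$.

An exploitation pull contributes
$$\Lambda_t+2\varepsilon-r_{I_t}\le3\varepsilon+(\Lambda_t-r_{I_t}-\varepsilon)_+ .$$
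The terms $3\varepsilon$ sum to at most $3R$. Call the last term the *excess*. It vanishes for the default entry.

Fix an entry $(g,j)$ and $l\ge0$. Consider the pulls made through it while exactly $l$ score updates have taken place. There are at most $B+d\le2B$ of them, since $d\le R\le B$. By Lemma S1(a), each has excess at most $\xi_{g,j}$. For $l\ge1$, the excess is zero unless $\bar X_{g,j,l}>r_{g,j}+\varepsilon$. This event has probability at most $e^{-2lB\varepsilon^2}\le e^{-2l}$, because $B\varepsilon^2\ge\rho^2\ge1$.

By the Cauchy–Schwarz inequality, the expected total excess of the entry is at most
$$2B\,\|\xi_{g,j}\|_2\sum_{l\ge0}e^{-l}\le\frac{CB}{a_j\sqrt H}.$$
Summing over levels and over at most $2Q$ cohorts gives $CQB/\sqrt H\lesssim\sqrt{KT}$, as $QB\le2T$. ∎

### S.3 Proof of Proposition 2

*Step 1: comparison with one cohort.* Let $g$ be an admitted cohort, at level $\ell$ at time $t$. We claim that
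$$\Lambda_t\ge\mu_g-\xi_g-2w_\ell,\qquad\text{and}\qquad v_t\ge\mu_g-\xi_g\ \text{ if $g$ is not waiting}. \tag{7}$$
For $\ell\ge1$, the first inequality follows by applying Lemma S1(a) to the score of entry $(g,\ell)$. For $\ell=0$, it follows from $w_0\ge1$ and $\Lambda_t\ge0$.

If $\ell\ge j_t$, then $w_\ell\le w_{j_t}$, and the first inequality implies the second. If $\ell<j_t$, then $g$ is not eligible, since the policy serves an eligible cohort of lowest level. If $g$ is also not waiting, this forces
$$v_t\ge\Lambda_t>Y_{g,\ell}+w_\ell\ge\mu_g-\xi_g .$$

*Step 2: waiting at fine levels.* Let $W_t$ be the sum of $2w_\ell$ over all cohorts that are waiting at time $t$ at a level $\ell\ge J_0$. If $J_0=J$, then $W_t=0$. Otherwise $w_{J_0}>\varepsilon$, so $w_{J_0}\le1/K$. By Lemma S1(c) and (1),
$$\sum_{t=1}^TW_t\le2dK\sum_{\ell\ge J_0}w_\ell\le4dKw_{J_0}\le4d. \tag{8}$$

*Step 3: buffering and waiting at coarse levels.* For each integer $h\ge1$ with $h\varepsilon\le r^*(T)$, let $i(h)$ be an earliest arriving arm with mean at least $h\varepsilon$. Let $\xi^{(h)}=\xi_g$ for the cohort $g$ containing $i(h)$. Put $\xi^{(h)}=0$ if that arm is never admitted, and put $\xi^{(0)}=0$.

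Let $G_t=\lfloor r^*(t)/\varepsilon\rfloor$. The arms $i(h)$ and the numbers $G_t$ are deterministic. Call $h\in\{1,\dots,G_t\}$ *stalled* at time $t$ if $i(h)$ is in the buffer, or if its cohort is waiting at a level below $J_0$. Let $D_t$ be the number of stalled indices.

By Lemma S1(c), each index is stalled for at most $R+7J_0d$ steps. There are at most $1/\varepsilon$ indices, so
$$\varepsilon\sum_{t=1}^TD_t\le R+7J_0d. \tag{9}$$

*Step 4: summation.* Fix $t$. Let $h$ be the largest index in $\{1,\dots,G_t\}$ that is not stalled, or $h=0$ if there is none. By (7) and $v_t\ge\Lambda_t\ge0$,
$$v_t\ge h\varepsilon-\xi^{(h)}-W_t .$$
Also $r^*(t)\le(G_t+1)\varepsilon$ and $G_t+1-h\le D_t+1$. Hence
$$r^*(t)-v_t\le(G_t+1-h)\varepsilon+\xi^{(h)}+W_t\le2\varepsilon(D_t+1)+W_t+\sum_{l=1}^{G_t}\big(\xi^{(G_t+1-l)}-l\varepsilon\big)_+ .$$
We have $(x-z)_+\le x^3/z^2$ for $x\ge0$ and $z>0$. By Lemma S1(a), the last sum therefore has expectation at most $C\varepsilon\sum_ll^{-2}\lesssim\varepsilon$. Summing over $t$ and applying (8) and (9) completes the proof. ∎

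### S.4 Proof of Theorem 1

If $J_0\ge2$, then $a_{J_0-1}^8>\max\{\rho,\sqrt H/K\}$. Also $a_1^8\le\sqrt H$ and $\log a_1=(3/2)^{J_0-2}\log a_{J_0-1}$. Thus
$$(3/2)^{J_0-2}\le\frac{\log H}{\log\max\{\rho^2,T/K^3\}}\le\frac{2\log H}{\log(2+\rho^2+T/K^3)}.$$
Since $\Psi\ge\log2$, we obtain $J_0\lesssim\Psi(\rho^2+T/K^3)$ in all cases. The same argument, with $a_{J-1}^8>\rho$, gives $J\lesssim\Psi(\rho^2)$. Propositions 1 and 2 now yield the regret bound. For $d=1$ it is $O(R)$, because $\Psi(0)\lesssim\sqrt H\le R$.

For $d=1$, open a new batch at each admission, after each completed test, and after each $B$-th exploitation pull through a nondefault entry. The policy uses new reward information only at these moments. By Lemma S1(c), the number of batches is at most
$$2Q+2Q\cdot7J+T/B\le17QJ. \qquad\blacksquare$$

### S.5 Proof of Proposition 3

Probabilities and expectations include the prior. Put $t_s=\Delta_{s+1}^{-2}$ for $0\le s<J$, and $t_J=L/4$. These thresholds are nondecreasing, since $\delta^{-2}=L/(ky)\le L/4$.

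For a candidate $i$, let $N_i^s$ count its pulls within its own block during the first $s$ batches that meet that block. If fewer than $s$ batches meet the block, count all its pulls in the block. Thus $N_i^0=0$. Define
$$F_{i,s}=\{N_i^{s-1}\le t_{s-1},\ N_i^s>t_s\},\qquad 1\le s\le J .$$
Then $\{N_i^J>L/4\}\subseteq\bigcup_sF_{i,s}$. Write $\mathbb P_{i,s}$ and $\mathbb P_{i,*}$ for the laws conditional on $i$ having type $s$ and type $*$.

*Step 1: change of measure.* Give each arm a sequence of rewards, read in order. Consider two realizations that agree on the seed, on the sequences of all other arms, and on the first $\lfloor t_{s-1}\rfloor$ rewards of $i$. Suppose $F_{i,s}$ holds in one of them. Then the two runs reveal the same rewards before the $s$-th batch that meets the block. They therefore make the same pulls up to the end of that batch, and $F_{i,s}$ holds in both.

So $F_{i,s}$ is determined by the variables just listed. By independence of the types, the seed and the other sequences have the same joint law under $\mathbb P_{i,s}$ and $\mathbb P_{i,*}$, and they are independent of the rewards of $i$.

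For one reward of $i$, the likelihood ratio of type $*$ to type $s$ has second moment under $\mathbb P_{i,s}$ at most
$$1+\frac{(2\Delta_s)^2}{3/16}\le e^{22\Delta_s^2}.$$
Since $t_{s-1}\Delta_s^2=1$, the Cauchy–Schwarz inequality gives
$$\mathbb P_{i,*}(F_{i,s})\le e^{11}\,\mathbb P_{i,s}(F_{i,s})^{1/2}. \tag{10}$$

*Step 2: sample sizes grow slowly.* Because of the anchor, each pull of a type-$s$ candidate costs at least $\Delta_s$. For each $s$, the regret hypothesis therefore implies
$$p_s\Delta_st_s\sum_i\mathbb P_{i,s}(F_{i,s})\le c_0QL\delta .$$
The average of $\mathbb P_{i,s}(F_{i,s})$ over the $Qk$ candidates is thus at most
$$\pi_s:=\frac{c_0L\delta}{kp_s\Delta_st_s}.$$
We have $\pi_J=16c_0/k$. For $s=J-l$ with $l\ge1$,
$$\pi_s=\frac{c_0y\Delta_{s+1}^2}{p_s\delta\Delta_s}=c_02^{l+2}y^{-3^{l-1}}\le4c_02^{-l}.$$
Hence $\pi_{J-l}\le16c_02^{-l}$ for all $0\le l<J$. By (10) and Jensen's inequality,
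$$\frac1{Qk}\sum_i\mathbb P_{i,*}(N_i^J>L/4)\le4e^{11}\sqrt{c_0}\sum_{l\ge0}2^{-l/2}\le14e^{11}\sqrt{c_0}=\frac18. \tag{11}$$

*Step 3: counting blocks.* A block has exactly one candidate of type $*$ with probability
$$\tfrac12\big(1-\tfrac1{2k}\big)^{k-1}\ge\tfrac14 .$$
In such a block, call this candidate $i$. At least one of the following holds.

1. We have $N_i^J>L/4$. By (11), the expected number of these blocks is at most $Qk\cdot\frac1{2k}\cdot\frac18=Q/16$.
2. The block meets at most $J$ batches and $N_i^J\le L/4$. Every other available arm has mean at most $\theta_m$, so the block costs at least $3L\delta/4$. The expected number of these blocks is at most $4c_0Q/3\le Q/16$.
3. The block meets more than $J$ batches.

The expected number of blocks of the third kind is therefore at least $Q/4-Q/8=Q/8$. ∎

### S.6 Proof of Theorem 2 and Remark 1

*Upper bound.* Let $C_1\ge1$ be the regret constant in Theorem 1 for $d=1$. Run BS-AA with target $R/C_1$, which is allowed when $R\ge2^{32}C_1\sqrt{KT}$. The bound follows because $\Psi(x/C_1^2)\lesssim\Psi(x)$.

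*Lower bound.* Let $\sqrt{KT}\le R\le c_0T/8$ and $\rho=R/\sqrt{KT}$. Choose
$$\delta=\frac{2R}{c_0T}\le\frac14,\qquad Q=\min\Big\{\Big\lfloor\frac K2\Big\rfloor,\Big\lfloor\frac1{4\delta}\Big\rfloor\Big\},\qquad L=\lfloor T/Q\rfloor .$$
Then $Q\gtrsim\min\{K,T/R\}$, $c_0QL\delta\ge R$, and $H/2\le L/k\le3H$. Since $H\delta^2=4\rho^2/c_0^2$,
$$4\le y\le\frac{12\rho^2}{c_0^2},\qquad \frac y{4\delta}\ge\frac{H\delta}8\ge\sqrt H .$$
Let $J$ be the largest integer satisfying (2). Then $3^J\log y>\frac12\log H$, while $\log y\lesssim\log(2+\rho^2)$. Hence
$$\Psi(\rho^2)\le\log(2+C3^J)\lesssim J .$$

A policy with expected regret at most $R$ on every instance satisfies the hypothesis of Proposition 3. A block that meets more than $J$ batches contains the last steps of at least $J$ batches. The expected number of batches under the prior, and hence on some instance, is therefore at least
$$QJ/8\gtrsim\min\{K,T/R\}\,\Psi(\rho^2).$$

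*Remark 1.* Given a policy with at most $M$ batches, let $R$ be the maximum of $\sqrt{KT}$ and its worst-case regret. By the classical lower bound, that regret is $\gtrsim R$. Either $R>c_0T/8$, or the argument above gives $M\ge c_1\min\{K,T/R\}$ for an absolute $c_1>0$. If $M<c_1K$, both cases yield $R\gtrsim T/M$. ∎

### S.7 Proof of Theorem 3

A lag-$d$ policy can be run with an analysis every $d$ steps. It therefore suffices to prove the upper bound for lag-$d$ policies and the lower bound for policies with an analysis every $d$ steps.

*Upper bound.* If $2^{32}\sqrt{KT}>T$, the trivial bound $R_T\le T$ suffices. Otherwise apply Theorem 1 with $R=\max\{d,2^{32}\sqrt{KT}\}$, and use the monotonicity of $\Psi$.

*Lower bound.* Put
$$x=\frac{d^2}{KT}+\frac T{K^3},\qquad J=\max\{1,\lfloor\Psi(x)/4\rfloor\},\qquad L=Jd .$$
Since $J\ge\Psi(x)/8$, and in view of the classical $\sqrt{KT}$ bound, it suffices to prove regret $\gtrsim L$ when $L\ge16\sqrt{KT}$.

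We first check that $L\le T$. This is clear for $J=1$. If $J\ge2$, then $e^{\Psi(x)}\ge e^{4J}\ge9^J+2$, so
$$9^J\log(2+x)\le\log H. \tag{12}$$
This implies $x\le\sqrt H$, and hence $d\le TH^{-1/4}$. It also implies $H\ge2^{81}$ and $J\le\log_2H\le H^{1/4}$. Thus $L\le T$.

Now choose
$$Q=\min\{\lfloor K/2\rfloor,\lfloor T/L\rfloor\},\qquad \delta=\frac1{4Q},\qquad\text{so that}\qquad y=\frac L{16Q^2k}.$$
From $Qk\le K$ and $Q\le T/L$, we get
$$y\ge\frac{L^2}{16KT}\ge4,\qquad \frac y{4\delta}=Qy\ge\frac L{16K}\ge\sqrt H .$$
From $Qk\ge K/3$ and $1/Q\le\max\{3/K,2L/T\}$, we get
$$y\le\max\Big\{\frac L{K^2},\frac{L^2}{KT}\Big\}\le\frac{L^2}{KT}+\frac T{K^3}\le J^2x .$$
The middle inequality holds because $L/K^2$ is the geometric mean of the two summands.

If $J\ge2$, then $\log y\le3^J\log(2+x)$, and (12) gives
$$3^{J-1}\log y\le\tfrac13\log H\le\log\frac y{4\delta}.$$
So (2) holds for $J\ge2$, and it also holds for $J=1$.

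Every block has length $Jd$ and meets exactly $J$ batches, so the conclusion of Proposition 3 fails. The expected regret under the prior therefore exceeds $c_0QL\delta=c_0L/4$. ∎
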